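# The Exact Uniform Error of Lipschitz Least Squares Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case uniform error of least squares regression under a Lipschitz constraint, including the leading constant, in every dimension. We first prove a tail bound with the optimal exponent and the sharp rate. It requires no margin between the true and the imposed Lipschitz constants. We then show that, for uniform inputs and independent identically distributed noise, the worst-case error divided by its rate converges to the value of a deterministic variational problem. On the line, the risk under Gaussian noise is asymptotically $2^{1/3}$ times the minimax risk. In the plane, the constant is determined through a Monge–Ampère equation and depends on the noise only through its variance.

**Keywords:** nonparametric regression, uniform convergence, exact constant, homogenization

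## 1. Introduction

In nonparametric regression one observes
$$Y_i=f(X_i)+\psi_i,\qquad i=1,\dots,n,\tag{1}$$
with inputs in $\mathcal X=[0,1]^d$ and centered noise $\psi_i$, and seeks to recover $f$. Bertsimas, Gamarnik, and Tsitsiklis (1999) studied the least squares fit $\hat f$ over functions with Lipschitz constant $K$. They assumed bounded outputs, an input density bounded below, and a true Lipschitz constant $K_0\le K$. Their Theorem 2 states that $\|\hat f-f\|_\infty\to0$ almost surely, with exponentially small tail probabilities. They asked for better rates and more useful bounds.

The relevant rate has since been found to be
$$r_n=\begin{cases}(\log n/n)^{1/(d+2)},&d=1,2,\\ n^{-1/(2d)},&d\ge3.\end{cases}$$
Schmidt-Hieber and Zamolodtchikov (2024) obtained it for $d=1$. Peng (2026) obtained it for all $d$, with a matching lower bound for $d\ge3$. For $d\le 2$ it is the minimax rate (Stone, 1982). Both papers reach this rate under a fixed margin $K-K_0>0$, which leaves room for a local perturbation of the fit, and both determine the error up to constant factors. Wang (2026) found the order of the worst-case $L_2$ risk without a margin, and explained the bias by the gain from fitting noise.

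This paper makes two contributions.

1. In Section 3 we remove the margin. Under the hypotheses of the 1999 theorem, including the case $K=K_0$,
$$\Pr\{\|\hat f-f\|_\infty>\epsilon\}\le e^{-cn\epsilon^{d+2}}\qquad\text{for } Cr_n\le\epsilon\le1 .$$
The orders of the threshold and of the exponent are both optimal.

2. Our main result, in Section 4, is the exact asymptotic risk. For uniform inputs and i.i.d. sub-Gaussian noise of variance $\sigma^2$,
$$\sup_{f:\,K_0\le K}E\|\hat f-f\|_\infty=(\gamma+o(1))\,r_n ,$$
and we identify $\gamma\in(0,\infty)$ for every $d$. It equals $(2K\sigma^2)^{1/3}$ for $d=1$, and an absolute constant times $\sqrt{K\sigma}$ for $d=2$.

Exact *minimax* constants for the uniform norm go back to Korostelev (1993), Donoho (1994), and Bertin (2004). We know of no earlier exact constant for Lipschitz least squares in any dimension.

Our proofs adapt De Giorgi's level set iteration, subadditive homogenization (Dal Maso and Modica, 1986), and functional laws for local empirical processes (Deheuvels and Mason, 1992). The planar case is tied to the matching problem of Ajtai, Komlós, and Tusnády (1984). Its constant was identified through a Monge–Ampère flow by Armegioiu, Goldman, Grotto, and Trevisan (2026); see also Huang, Wang, Wu, and Meng (2026). Lemma 2 is a variant of their result, proved here in the form we need.

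## 2. The regression model and its least favorable functions

As in the 1999 paper, Lipschitz constants refer to the maximum norm $\|\cdot\|$ on $\mathbb R^d$. Dividing the outputs by $K$, we take $K=1$. Let $\mathrm{Lip}(S)$ be the set of 1-Lipschitz functions on $S$. It is convex and closed under pointwise maxima and minima. On a box, it consists of the Lipschitz functions whose gradient lies a.e. in $B=\{p:\sum_j|p_j|\le1\}$.

A *fit* is any $\hat f\in\mathrm{Lip}(\mathcal X)$ minimizing $\sum_i(Y_i-\hat f(X_i))^2$. Its values at the inputs are unique, and
$$\sum_i(\hat f(X_i)-Y_i)\,g(X_i)\le0\qquad\text{whenever }\hat f-g\in\mathrm{Lip}(\mathcal X).\tag{2}$$
With the inputs and the noise held fixed, define
$$\Delta_n=\sup\{\|\hat f-f\|_\infty:\ f\in\mathrm{Lip}(\mathcal X),\ \hat f\text{ a fit to (1)}\}.$$
For $x_0\in\mathcal X$, let $u_1,\dots,u_n$ be the fitted values for the outputs $\|X_i-x_0\|+\psi_i$. Put $u_{x_0}(x)=\min_i(u_i+\|x-X_i\|)$ for $x\in\mathbb R^d$. This is the largest 1-Lipschitz extension of these values.

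**Proposition 1.** *For every $f\in\mathrm{Lip}(\mathcal X)$ and every fit, $\hat f(x_0)-f(x_0)\le u_{x_0}(x_0)$.*

**Proof:** As in isotonic regression, fitting preserves order. Indeed, let $u,u'$ be fits to outputs $Y\le Y'$, and let $g=(u-u')_+$. Adding (2) for $(u,g)$ and for $(u',-g)$ gives $\sum_i g(X_i)^2\le0$. Fitting also commutes with adding constants. The claim follows from $f\le f(x_0)+\|\cdot-x_0\|$. □

Negative errors are treated by changing the signs of $f$ and of the noise.

## 3. Convergence to the regression function: The rate without a margin

In this section, positive constants $c,C$ depend only on $d,\beta,\sigma_0$.

**Theorem 1.** *Let the inputs be i.i.d. with density at least $\beta>0$ on $\mathcal X$. Given the inputs, let the $\psi_i$ be independent, with $E[e^{t\psi_i}\mid X_1,\dots,X_n]\le e^{\sigma_0^2t^2/2}$ for all $t$. Then, for $n\ge2$:*

1. *$\Pr\{\Delta_n>\epsilon\}\le e^{-cn\epsilon^{d+2}}$ whenever $Cr_n\le\epsilon\le1$.*
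2. *$E\Delta_n^2\le Cr_n^2$, and $\limsup_n\Delta_n/r_n\le C$ almost surely.*

*Remarks.*

1. The noise assumption holds for i.i.d. pairs with outputs in $[0,1]$. No upper bound on the density is needed.
2. The threshold is sharp by Theorem 2 below. To see that the exponent is sharp, take uniform inputs, $\epsilon\le1/12$, and Bernoulli outputs with mean $1/2$ or $1/2+(3\epsilon-\|x\|)_+$. The Kullback–Leibler divergence between the samples is $O(n\epsilon^{d+2})$. By the Bretagnolle–Huber inequality, every estimator errs by more than $\epsilon$ with probability at least $\frac14e^{-Cn\epsilon^{d+2}}$ in one of the two models.

We use the following bounded difference inequality (Kontorovich, 2014). Let $Z$ be a function of $m$ independent observations. If replacing the $i$th by an independent copy changes $Z$ by at most $a(|\psi_i|+|\psi_i'|)$, then
$$\Pr\{|Z-EZ|>t\}\le2e^{-ct^2/(a^2m)}.\tag{3}$$
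We also need an anisotropic form of the Fourier argument of Bobkov and Ledoux (2021). Write $z=(z',z_d)$. Let $\lambda(\eta)$ equal $1$, $\log(1/\eta)$, or $\eta^{2-d}$ according as $d=1$, $d=2$, or $d\ge3$.

**Lemma 1.** *Fix $m$ points $z^i\in[0,1]^d$, and let $\rho\ge1$ and $0<\eta\le1/2$. Let $G$ range over the Lipschitz functions on $[0,1]^d$ that are 4-Lipschitz in $z'$ and satisfy $\int(G^2+|\nabla_{z'}G|^2+\rho^{-1}(\partial_dG)^2)\le a^2$. Then*
$$E\sup_G\sum_{i=1}^m\psi_iG(z^i)\le C\left(\eta m+a\rho^{1/4}\sqrt{m\lambda(\eta)}\right).$$

**Proof:** The coefficients $G_k$ in the orthonormal cosine basis satisfy $\sum_k(1+|k'|^2+k_d^2/\rho)G_k^2\le a^2$. Extend $G$ by reflection, and convolve it in $z'$ with a Gaussian of standard deviation $\eta$. This changes $G$ by at most $C\eta$ and multiplies $G_k$ by $e^{-\pi^2\eta^2|k'|^2/2}$. The basis is uniformly bounded. By Cauchy–Schwarz, the expected supremum for the smoothed functions is therefore at most $Ca\sqrt m$ times the square root of
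$$\sum_k\frac{e^{-\pi^2\eta^2|k'|^2}}{1+|k'|^2+k_d^2/\rho}\le C\sqrt\rho\sum_{k'}\frac{e^{-\pi^2\eta^2|k'|^2}}{1+|k'|}\le C\sqrt\rho\,\lambda(\eta).\qquad\square$$

The next proposition takes the place of the margin. It shows that the fit to a cone overshoots appreciably only near the apex.

**Proposition 2.** *Let $0<\epsilon\le1$, $1\le L\le1/\epsilon$, and $\Lambda=\log n+\epsilon^{2-d}$. Suppose that $L^{1/(2d)}n\epsilon^{d+2}\ge C_1\Lambda$, with $C_1$ a sufficiently large constant. For each $x_0\in\mathcal X$, with probability at least $1-Ce^{-cLn\epsilon^{d+2}}$,*
$$u_{x_0}(x)-\|x-x_0\|\le C\epsilon\qquad\text{for all }x\in\mathcal X\text{ with }\|x-x_0\|\ge CL\epsilon .$$

**Proof:** Translate $x_0$ to the origin. The function $h=u_{x_0}-\|\cdot\|$ is 2-Lipschitz and nonincreasing along rays from the origin. Let $\mathcal N(t)=\#\{i:h(X_i)>t\}$, and set
$$M_k=2^kLn\epsilon^d,\qquad s_k=\epsilon\,2^{-k/(2d^2)},\qquad 0\le k\le k_*,$$
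where $k_*$ is the first index with $M_k\ge n$. Then $s_k\ge s_*:=\epsilon^{1+1/(2d)}/2$.

By Chernoff's inequality on a grid of mesh $1/\lceil4/s_*\rceil$, every open cube in $\mathcal X$ of side $s\ge s_*$ contains at least $cns^d$ inputs, except with probability $Cs_*^{-d}e^{-cn\epsilon^{d+1/2}}$. This probability is of the permitted size, since the hypotheses imply $\epsilon\ge1/n$ and $n\epsilon^{d+1/2}\ge Ln\epsilon^{d+2}\ge C_1\log n$. Condition on such inputs.

Fix $1\le k\le k_*$, and write $M=M_k$, $s=s_k$, and $q=M/(ns^d)\ge2^kL$. We claim that, except with probability $2e^{-c\epsilon^2M}$,
$$t\ge\epsilon,\quad \mathcal N(t)\le M\quad\Longrightarrow\quad\mathcal N(t+9s)\le M/2.\tag{4}$$
For such $t$, let $g=\min\{(h-t-8s)_+,s\}$. The function
$$u_{x_0}-g=\min\{u_{x_0},\max(\|\cdot\|+t+8s,\ u_{x_0}-s)\}$$
is 1-Lipschitz, so (2) gives
$$\epsilon s\,\mathcal N(t+9s)\le\sum_ih(X_i)g(X_i)\le\sum_i\psi_ig(X_i).\tag{5}$$

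*Step 1: Tubes.* For $\rho=1,2,4,\dots$, divide the faces of $\{\|\omega\|=1\}$ into cells of side $1/\rho$. Each cell defines a tube of index $\rho$, consisting of the points $a\omega$ with $\omega$ in the cell and $\rho s<a\le2\rho s$. Parametrize the cell affinely by $z'\in[0,1]^{d-1}$, and put $a=\rho s(1+z_d)$.

In these coordinates, $G=g/s$ takes values in $[0,1]$ and is 4-Lipschitz in $z'$. It is monotone and $2\rho$-Lipschitz in $z_d$, so $\int(\partial_dG)^2\le2\rho$. Hence $G$ lies in the class of Lemma 1, with the bound on the integral depending only on $d$. The same holds on the central cube $\{\|x\|\le s\}$, which we count as a tube of index 1.

Call a tube *active* if it contains an input with $g>0$. Truncate each active tube, other than the central cube, at the radius of its outermost such input $a_*\omega_*$. Every point of a truncated tube is within $2s$ of a point where $h>t+8s$. The truncated tubes therefore lie in $\{h>t\}$ and contain at most $M$ inputs in total.

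For a noncentral active tube of index $\rho$, the segment $\{a\omega_*:\rho s/2\le a\le\rho s\}$ lies in $\mathcal X$. Its $s$-neighborhood lies in $\{h>t\}$ and contains at least $c\rho ns^d$ inputs. For fixed $\rho$ these neighborhoods have bounded overlap, because two of them can meet only if their directions differ by at most $8/\rho$. So there are at most $C\min(\rho^{d-1},q/\rho)$ active tubes of index $\rho$. Splitting the sum at $\rho=q^{1/d}$ gives
$$\sum_{T\text{ active}}\rho_T^{1/2}\le J:=Cq^{1-1/(2d)}.$$

*Step 2: The noise.* Consider all families of truncated tubes that contain at most $M$ inputs and have $\sum\rho_T^{1/2}\le J$. Each truncated tube is specified by one input, so there are at most $(n+1)^J$ families.

For a fixed family, let $Z=\sum_T\sup_G\sum_{X_i\in T}\psi_iG(z^i)$. Here $z^i$ denotes the tube coordinates of $X_i$, and $G$ ranges over the $[0,1]$-valued members of the class just described. Lemma 1 and Cauchy–Schwarz give $EZ\le C(\eta M+\sqrt{MJ\lambda(\eta)})$. Take $\eta$ to be a small constant times $\epsilon$, so that $\lambda(\eta)\le C\Lambda$. Our choice of $s_k$ gives
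$$\frac{J\Lambda}{\epsilon^2M}=\frac{C\Lambda}{q^{1/(2d)}ns^d\epsilon^2}\le\frac{C\Lambda}{L^{1/(2d)}n\epsilon^{d+2}}\le\frac C{C_1}.$$
For large $C_1$, it follows that $EZ\le\epsilon M/4$. By (3) and a union bound, all families have $Z\le\epsilon M/2$, except with probability $2e^{-c\epsilon^2M}$. The right side of (5) is at most $sZ$ for the active family, which proves (4).

*Step 3: Iteration.* Start from $\mathcal N(\epsilon)\le M_{k_*}$ and apply (4) for $k=k_*,\dots,1$. Since $\sum s_k\le C\epsilon$, we obtain $\mathcal N(C_2\epsilon)\le Ln\epsilon^d$ for a constant $C_2$, with the required probability. If $x\in\mathcal X$ and $h(x)>(C_2+2)\epsilon$, then $h>C_2\epsilon$ on the $\epsilon$-neighborhood of the segment $[0,x]$. That neighborhood contains at least $cn\epsilon^{d-1}\|x\|$ inputs. Hence $\|x\|<CL\epsilon$. □

**Proof of Theorem 1:** For $Cr_n\le\epsilon\le c$, Proposition 2 applies with $L=1$. Since $h$ is 2-Lipschitz, it gives $u_{x_0}(x_0)\le C\epsilon$. Apply Proposition 1 on an $\epsilon$-net of $\mathcal X$, for both signs of the noise. Every error $\hat f-f$ is 2-Lipschitz, and the exponent absorbs the size of the net. Rescaling $\epsilon$ proves part 1.

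The almost sure bound follows from the Borel–Cantelli lemma, since $nr_n^{d+2}\ge c\log n$. Taking $g=\pm1$ in (2) shows that $\Delta_n\le2+|n^{-1}\sum_i\psi_i|$. With part 1, this gives the moment bound. □

## 4. Convergence to the regression function: The exact constant

From now on the inputs are uniform on $\mathcal X$. The noise variables are i.i.d., centered, sub-Gaussian and independent of the inputs, with variance $\sigma^2>0$.

Two effects contribute to the error. At scales below $r_n$, a function can follow individual observations to an extent that depends on its slope. At scale $r_n$, some locations carry unusually large noise. We describe these effects by a function $\Psi$ and a number $b$.

*Definition 1.* Define $\Psi:B\to[0,\infty)$ and $b\ge0$ as follows.

- For $d=1$, let $\Psi=0$ and $b^2=2\sigma^2/3$.
- For $d=2$, let $b=\sigma$, and let $\Psi$ be the concave solution of
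$$\Psi^2\det D^2\Psi=\left(\frac{\sigma^2}{8\pi}\right)^2\ \text{ in }\operatorname{int}B,\qquad\Psi=0\ \text{ on }\partial B .$$
- For $d\ge3$, let $b=0$. With $(P_i)$ a Poisson process of unit intensity, independent of the noise, let
$$\Psi(p)=\lim_{\ell\to\infty}\ell^{-d}E\sup\Big\{\sum_i\psi_iv(P_i):\ v\text{ Lipschitz},\ v=0\text{ off }(0,\ell)^d,\ p+\nabla v\in B\Big\}$$
for $p\in\operatorname{int}B$. Extend $\Psi$ to $\partial B$ by radial limits.

For $d=2$ we rely on the following result (Le, 2022, Theorem 1.1). On a bounded convex domain, for $a>0$, the equation $\det D^2u=|u|^{-a}$ has a unique convex solution that is smooth inside, continuous on the closure, and zero on the boundary. For $d\ge3$, the Appendix shows that the limit exists and is concave.

In all cases $\Psi$ is invariant under permutations and sign changes of the coordinates. It is thus the decreasing limit of $\Psi((1-\delta)\,\cdot)$ as $\delta\downarrow0$, and is bounded and upper semicontinuous.

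*Definition 2.* Let $0\le\kappa<1$ and $D_R=[-R,R]^d$. Let $\xi\in L_2(\mathbb R^d)$ satisfy $\xi\ge0$ and $\|\xi\|_2\le b$. Denote by $W=W_{\kappa,R,\xi}$ the solution of
$$\begin{aligned}&\text{minimize}&&\int_{D_R}\Big[\tfrac12\big(W(y)-\kappa\|y\|-\xi(y)\big)^2-\Psi(\nabla W(y))\Big]dy\\&\text{subject to}&&W\in\mathrm{Lip}(D_R),\qquad W=\kappa R\text{ on }\partial D_R ,\end{aligned}$$
and put $\gamma=\sup_{\kappa,R,\xi}W_{\kappa,R,\xi}(0)$.

The objective is strictly convex and lower semicontinuous on a compact convex set, so $W$ is well defined. Whenever $W+g$ is feasible, optimality and the concavity of $\Psi$ give
$$\int_{D_R}[\Psi(\nabla(W+g))-\Psi(\nabla W)]\le\int_{D_R}(W-\kappa\|y\|-\xi)\,g.\tag{6}$$

**Theorem 2.** *In every dimension, $0<\gamma<\infty$, and:*

1. *$\Delta_n/r_n\to\gamma$ in probability and in mean.*
2. *For every measurable choice of the fit, $r_n^{-1}\sup_{f\in\mathrm{Lip}(\mathcal X)}E\|\hat f-f\|_\infty\to\gamma$.*

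The proof magnifies the fit around a point. Put $r=1/\lceil1/r_n\rceil$ and $N=nr^d$. For a grid point $z\in r\mathbb Z^d\cap\mathcal X$, set
$$\Omega_n=\frac{\mathcal X-z}{r},\qquad y_i=\frac{X_i-z}r,\qquad\mu_n=\frac1N\sum_i\delta_{y_i},\qquad\nu_n=\frac1{Nr}\sum_i\psi_i\delta_{y_i}.$$
An *integer box* is a compact box with integer vertices. For an integer box $D\subset\Omega_n$ and $V\in\mathrm{Lip}(D)$, let
$$M_n(D,V,\theta)=\sup\Big\{\int_D(V'-V)\,d\nu_n:\ V'\in\mathrm{Lip}(D),\ \|V'-V\|_\infty\le\theta\Big\}.$$
Its distribution does not depend on $z$.

**Proposition 3.** *As $\theta\downarrow0$, both $\liminf_nEM_n(D,V,\theta)$ and $\limsup_nEM_n(D,V,\theta)$ tend to $\int_D\Psi(\nabla V)$. Moreover, if $d\ge2$, then $\Psi(0)>0$ and $\Psi(\kappa e_1)\to0$ as $\kappa\uparrow1$.*

The proof is in the Appendix.

Call a sequence of sample sizes *sparse* if $\sum n^{-\eta}<\infty$ along it for every $\eta>0$. Every sequence has a sparse subsequence. For each integer box $D$, fix a countable dense subset of $\mathrm{Lip}(D)$. Let $\mathcal V_\Omega$ be the rational span of the functions $V1_D$, with $D\subset\Omega$ and $V$ in that subset.

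**Proposition 4.** *Along a sparse sequence, the following holds almost surely. Take any grid points $z_n$, any $f_n\in\mathrm{Lip}(\mathcal X)$ and any corresponding fits $\hat f_n$, and put*
$$F_n(y)=\frac{f_n(z_n+ry)-f_n(z_n)}r,\qquad U_n(y)=\frac{\hat f_n(z_n+ry)-f_n(z_n)}r .$$
*Every subsequence has a further subsequence along which:*

1. *$\Omega_n$ tends to a product $\Omega$ of $j$ half-lines and $d-j$ lines, for some $j$. Also $F_n\to F$ and $U_n\to U$ locally uniformly, with $U-F$ bounded.*
2. *$\int\varphi\,d\nu_n\to\int\xi\varphi$ for all $\varphi\in\mathcal V_\Omega$, where $\|\xi\|_{L_2(\Omega)}^2\le b^2(d-j)/d$.*
3. *Let $V\in\mathrm{Lip}(\mathbb R^d)$ and let $D$ be a compact box. If $V>U$ on $\Omega\cap\partial D$, put $g=(U-V)_+1_D$. If $V<U$ there, put $g=-(V-U)_+1_D$. In either case,*
$$\int_\Omega(U-F-\xi)\,g\le\int_\Omega[\Psi(\nabla(V+g))-\Psi(\nabla V)].\tag{7}$$

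**Proof:** Part 1 follows from Theorem 1 and the Arzelà–Ascoli theorem. Since $\Omega_n$ is an integer box, it eventually agrees with $\Omega$ on each bounded set.

Let $a_n=nr^{d+2}$. This is asymptotic to $\log n$ for $d\le2$, and to a positive power of $n$ otherwise. For bounded $\varphi$ supported in a fixed box inside $\Omega_n$,
$$\log Ee^{a_n\int\varphi\,d\nu_n}=n\log Ee^{r\psi_1\varphi(y_1)}=a_n\left(\tfrac12\sigma^2\|\varphi\|_2^2+o(1)\right).\tag{8}$$
Hence $|\int\varphi\,d\nu_n|>x\|\varphi\|_2$ has probability at most $\exp(-a_n(x^2/(2\sigma^2)-o(1)))$. For $d\le2$, the number of grid points within a bounded number of steps of $j$ given faces is $O(n^{(d-j)/(d+2)})$. A union bound and the Borel–Cantelli lemma give, in every dimension,
$$\limsup\Big|\int\varphi\,d\nu_n\Big|\le b\sqrt{(d-j)/d}\;\|\varphi\|_2,\qquad\varphi\in\mathcal V_\Omega .$$
The set $\mathcal V_\Omega$ is countable and dense in $L_2(\Omega)$. Diagonal extraction and the Riesz theorem yield part 2.

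For part 3, Chernoff's inequality shows that $\mu_n$ tends weakly to Lebesgue measure on every integer box, uniformly in $z$. Next, given the number $m$ of points in an integer box $D$, inequality (3) applies to $M_n(D,V,\theta)$ with $a=\theta/(Nr)$. The conditional mean is $C\theta/(Nr)$-Lipschitz in $m$, and $m$ is binomial. Therefore, except with probability $O(n^{-3})$,
$$|M_n-EM_n|\le C_D\,\theta\sqrt{N\log n}/(Nr)\le C_D'\,\theta .$$
Almost surely this holds eventually at all grid points, for each $D$, each rational $\theta$, and each $V$ in the countable subset.

Given any $V\in\mathrm{Lip}(D)$, choose $V_\theta$ in that subset within $\theta$ of $V$. The ball of radius $2\theta$ about $V_\theta$ lies between the balls of radii $\theta$ and $3\theta$ about $V$. Integrals of fixed functions against $\nu_n$ have mean zero, so
$$EM_n(D,V,\theta)\le EM_n(D,V_\theta,2\theta)\le EM_n(D,V,3\theta).$$
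Put $I(V)=\int_D(\xi V+\Psi(\nabla V))$. By Proposition 3 and part 2, the limit points in $n$ of $\int_DV_\theta\,d\nu_n+M_n(D,V_\theta,2\theta)$ tend to $I(V)$ as $\theta\downarrow0$. This has two consequences:

- (a) if $V_n\to V$ uniformly in $\mathrm{Lip}(D)$, then $\limsup\int_DV_n\,d\nu_n\le I(V)$;
- (b) some such sequence satisfies $\int_DV_n\,d\nu_n\to I(V)$.

Now let $V$ and $D$ be as in part 3. Take $V_n$ from (b) on an integer box $D'\subset\Omega$ containing $D\cap\Omega$. Define $g_n$ from $U_n,V_n$ as $g$ was defined from $U,V$. For large $n$, $g_n$ vanishes near $\Omega\cap\partial D$, so $U_n-g_n\in\mathrm{Lip}(\Omega_n)$ and $V_n+g_n\in\mathrm{Lip}(D')$. By (2),
$$\int(U_n-F_n)g_n\,d\mu_n\le\int_{D'}(V_n+g_n)\,d\nu_n-\int_{D'}V_n\,d\nu_n .$$
Applying (a) and (b) to the right side gives (7). □

**Proof of Theorem 2:** We work almost surely along a sparse sequence. Suppose that (7) holds with $\Omega=\mathbb R^d$, $D=D_R$ and $V=W+t$, where $W=W_{\kappa,R,\xi'}$ is extended to a member of $\mathrm{Lip}(\mathbb R^d)$. Then $W+g$ is feasible in (6), and adding the two inequalities gives
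$$\int(U-W)\,g\le\int(F+\xi-\kappa\|y\|-\xi')\,g.\tag{9}$$

*Step 1: The upper bound.* Let $x_n$ maximize $u_x(x)$ over a grid of mesh $1/n$. Apply Proposition 4 with $f_n=\|\cdot-x_n\|$, $\hat f_n=u_{x_n}$, and $z_n$ nearest to $x_n$. We may assume that $(x_n-z_n)/r\to y_0$. After translating coordinates and adding a constant to $U$ and $F$, we have $0\in\Omega$, $F(y)=\|y\|$, and $u_{x_n}(x_n)/r\to U(0)$.

For each rational $\eta>0$, apply Proposition 2 with $\epsilon=\eta r$. If $L$ is a large constant depending on $\eta$, then for large $n$ its hypothesis holds and its failure probability is $O(n^{-d-2})$. Its conclusion therefore holds eventually at every point of the grid of mesh $1/n$. Hence
$$\limsup_{\|y\|\to\infty}\,(U(y)-\|y\|)\le0.\tag{10}$$

Extend $U,F,\xi$ to $\mathbb R^d$ by reflection in the faces of $\Omega$. The map folding $\mathbb R^d$ onto $\Omega$ is proper, 1-Lipschitz, and fixes the origin. Thus (10) persists and $F(y)\le\|y\|$. Inequality (7) also persists, by the symmetry of $\Psi$ and summation over the $2^j$ copies of $\Omega$. Finally,
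$$\|\xi\|_2^2\le2^jb^2(d-j)/d\le b^2,$$
because $2^j(d-j)\le d$ for $d\le2$, and $b=0$ otherwise.

Given $\eta>0$, choose $R$ with $U\le R+\eta$ on $\partial D_R$. Then choose $\kappa<1$ with $(1-\kappa)R\le\eta$. Use (9) with $\xi'=|\xi|$, $t=3\eta$, and $g=(U-W-3\eta)_+1_{D_R}$. It gives $3\eta\int g\le\eta\int g$, so $g=0$ and $U(0)\le\gamma+3\eta$.

Changing the sign of the noise replaces $\Psi(p)$ by $\Psi(-p)=\Psi(p)$, so the same bound holds for negative errors. By Proposition 1, $\limsup\Delta_n/r_n\le\gamma$.

*Step 2: Finding a prescribed noise pattern.* Fix $\kappa,R,\xi$ as in Definition 2. By (6), the map $\xi\mapsto W$ is nonexpansive in $L_2$. Since the solutions are 1-Lipschitz, $W(0)$ is continuous in $\xi$. We may therefore assume $\|\xi\|_2<b$ when $d\le2$.

Pack $\mathcal X$ regularly with cubes of side $2\lceil\log n\rceil r$ centered at grid points. Let $\mathcal G_n$ be the set of centers, and take the deterministic functions $f_n=\kappa\operatorname{dist}(\cdot,\mathcal G_n)$. We claim that some $z_n\in\mathcal G_n$ satisfy $\int\varphi\,d\nu_n\to\int\xi\varphi$ for all $\varphi\in\mathcal V_{\mathbb R^d}$. For $d\ge3$ we have $\xi=0$, and any choice works.

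For $d\le2$, fix finitely many $\varphi_l$ and a tolerance $\eta>0$. First let the sample size be Poisson with mean $n$. The cubes are then independent, and the asymptotic formula in (8) still holds. By the Gärtner–Ellis lower bound, a given center satisfies $\max_l|\int\varphi_l\,d\nu_n-\int\xi\varphi_l|<\eta$ with probability at least $n^{-\|\xi\|_2^2/(2\sigma^2)-o(1)}$. There are $n^{d/(d+2)-o(1)}$ centers, and $\|\xi\|_2^2/(2\sigma^2)<d/(d+2)$. So some center succeeds, except with probability $e^{-n^c}$.

Returning to sample size $n$ adds or removes at most $n^{2/3}$ observations, except with summable probability. By (8) applied to $t\varphi_l$, their contribution to $\int\varphi_l\,d\nu_n$ has logarithmic moment generating function $o(1)$ at $ta_n$, for every fixed $t$. It is therefore smaller than $\eta$ in absolute value at all centers, except with summable probability. The Borel–Cantelli lemma and a diagonal choice prove the claim.

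Proposition 4 now gives limits with $\Omega=\mathbb R^d$, $F=\kappa\|\cdot\|$, and the prescribed $\xi$.

*Step 3: The lower bound.* We first show that $U\ge F$. Otherwise $p\cdot y_1-U(y_1)=(d+3)s>0$ for some point $y_1$ and some $p=\pm\kappa e_l$. For $t>0$ and $0<\delta<(1-\kappa)/2$, put
$$V_t(y)=p\cdot y-t-\delta\|y-y_1\|,\qquad S_t=\{V_t>U\}.$$
Since $U-F$ is bounded, $S_t$ lies in a ball of radius $C/\delta$. On $S_t$ we have $F+\xi-U\ge t$. Hence (7) gives
$$ts\,|S_{t+s}|\le\int_{S_t}[\Psi(\nabla U)-\Psi(\nabla V_t)]\le C\delta\,|S_t| .$$
For the last inequality, bound $\Psi(\nabla U)$ by a supporting plane at $p$. Then use $\int_{S_t}\nabla U=\int_{S_t}\nabla V_t$ and the Lipschitz continuity of $\Psi$ near $p$.

Taking $t=s,2s,\dots,(d+1)s$ gives $|S_{(d+2)s}|=O(\delta^{d+1}\delta^{-d})$ as $\delta\to0$. But this set contains the open ball of radius $s/2$ about $y_1$, a contradiction.

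Thus $U\ge W=W_{\kappa,R,\xi}$ on $\partial D_R$. Apply (9) with $\xi'=\xi$, $t<0$, and $g=-(W+t-U)_+1_{D_R}$. Its right side vanishes and its left side is at least $|t|\int|g|$. So $g=0$, and letting $t\uparrow0$ gives $U(0)\ge W(0)$. We have proved
$$\liminf\|\hat f_n-f_n\|_\infty/r_n\ge W_{\kappa,R,\xi}(0).\tag{11}$$

*Step 4: Conclusion.* Theorem 1 and (11) show that $\gamma<\infty$. Steps 1 and 3 give $\Delta_n/r_n\to\gamma$ almost surely along every sparse sequence, hence in probability. The moment bound of Theorem 1 gives convergence in mean. Since the $f_n$ in (11) are deterministic, Fatou's lemma gives part 2.

For $d=1$, positivity of $\gamma$ follows from the calculation in Section 5.1. If $d\ge2$ and $\gamma=0$, then the limit in Step 2 with $\xi=0$ is $U=F=\kappa\|\cdot\|$. Taking $V=1$ and a large box in (7) gives $\Psi(\kappa e_1)\ge\Psi(0)$ for every $\kappa\in(0,1)$. This contradicts Proposition 3. □

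## 5. Examples

### 5.1. The line

For $d=1$, the function $W$ is the $L_2$ projection of $\kappa|y|+\xi$ onto a convex set containing $\kappa|y|$. So $W-\kappa|y|$ has $L_2$ norm at most $b$. It is $(1+\kappa)$-Lipschitz and vanishes at $\pm R$. If $t=W(0)>0$, it follows that
$$\frac{2t^3}{3(1+\kappa)}\le b^2,\qquad\text{that is,}\qquad t^3\le(1+\kappa)\sigma^2.\tag{12}$$
Equality is attained by $\xi=(t-(1+\kappa)|y|)_+$ with $R\ge t$, since $\kappa|y|+\xi$ is then feasible. Hence $\gamma=(2\sigma^2)^{1/3}$. Restoring $K$,
$$\sup_{f:\,K_0\le K}E\|\hat f-f\|_\infty\sim\left(\frac{2K\sigma^2\log n}{n}\right)^{1/3}.$$
For Gaussian noise, the minimax risk is asymptotic to $(K\sigma^2\log n/n)^{1/3}$ (Korostelev, 1993; Bertin, 2004). Least squares thus needs asymptotically twice as many observations as an optimal estimator.

### 5.2. The plane

For $d=2$, both $b$ and $\Psi$ are proportional to $\sigma$ and depend on no other feature of the noise. Replacing $W(y),\xi(y)$ by $aW(y/a),a\xi(y/a)$ turns the problem for $\sigma$ into the problem for $a^2\sigma$. Let $\gamma_*$ be the value of $\gamma$ for $\sigma=1$. Restoring $K$, the worst-case risk is asymptotic to $\gamma_*\sqrt{K\sigma}\,(\log n/n)^{1/4}$.

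## 6. Extensions

Theorem 1 holds when Lipschitz continuity is defined by any other norm, such as the Euclidean norm used by Peng (2026). The function $h$ remains Lipschitz and nonincreasing along rays. The same tubes can be used, and only the constants change.

If $f$ is merely within uniform distance $a$ of $\mathrm{Lip}(\mathcal X)$, then $|f(x)-f(x_0)|\le2a+\|x-x_0\|$. The proof of Proposition 1 then gives $\|\hat f-f\|_\infty\le2a+\Delta_n$.

On the line, the proof also gives the exact price of overestimating the Lipschitz constant. Restrict $f$ to have constant at most $\kappa<1$. Steps 2 and 3 of the proof of Theorem 2 are unchanged. In Step 1, use the cone of slope $\kappa$. Then $U\le\kappa\|y\|+C$, so $U<W_{\kappa',R,|\xi|}$ on $\partial D_R$ for any $\kappa'\in(\kappa,1)$ and large $R$, and (9) applies with $t=0$. By (12), and restoring $K$, the worst-case risk over $K_0$-Lipschitz functions is asymptotic to $((K+K_0)\sigma^2\log n/n)^{1/3}$.

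## 7. Conclusions

Lipschitz least squares has uniform error $O(r_n)$ under the original hypotheses of Bertsimas, Gamarnik, and Tsitsiklis. For uniform inputs and i.i.d. noise, its worst-case error has an exact constant. That constant comes from extreme local noise for $d=1$, from fitting individual observations for $d\ge3$, and from both for $d=2$. For $d\ge2$ we have characterized it variationally but have not evaluated it in closed form. Exact constants for nonuniform inputs are not treated here.

## Appendix

We prove a planar lemma and then Proposition 3.

Let $d=2$ and $w=\sqrt2\,\Psi/\sigma$, so that $4\pi w\sqrt{\det D^2w}=1$. Let $(P_i)$ be a Poisson process of intensity $N$ on $Q_0=[0,1]^2$. Put $\zeta=(\sigma\sqrt N)^{-1}\sum_i\psi_i\delta_{P_i}$ and $\tau=\log N$. Let $Z(S,p)$ be the supremum of $\langle\zeta,v\rangle$ over Lipschitz $v$ that vanish off the interior of $S$ and satisfy $p+\nabla v\in B$.

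**Lemma 2.** *For $p\in\operatorname{int}B$, $EZ(Q_0,p)/\sqrt\tau\to w(p)$ as $N\to\infty$.*

**Proof:** For an integer $2\le m\le\sqrt N$, put $N'=N/m^2$ and $\tau'=\log N'$. We compare the intensities $N$ and $N'$.

*Step 1: A linear problem.* Fix a smooth, even, compactly supported probability density $\vartheta$, and let $\vartheta_m$ be the periodization of $m^2\vartheta(m\,\cdot)$. Let $A$ range over a compact set of positive definite matrices. Let $\phi_A$ be the periodic solution with mean zero of
$$-\operatorname{div}(A\nabla\phi_A)=\zeta*\vartheta_m-\zeta(Q_0).$$
Let $I_A(s)$ be the integral of $\nabla\phi_A$ over the initial segment of length $s$ of a given side of $Q_0$. For each fixed $S\subset Q_0$, we claim that
$$\begin{gathered}E\sup_A\Big(\|\phi_A\|_2^2+\frac{\|\nabla\phi_A\|_4^4}{\log^2m}+\frac{\|D^2\phi_A\|_2^2}{m^2}+\|I_A\|_2^2+|I_A(1)|^2\Big)\le C,\\ E\sup_A\Big|\int_S\nabla\phi_A\cdot A\nabla\phi_A-\frac{|S|\log m}{2\pi\sqrt{\det A}}\Big|\le C.\end{gathered}\tag{A.1}$$

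Indeed, $\phi_A=\zeta*\Phi_A$, where $\Phi_A$ has Fourier coefficients $\hat\vartheta(k/m)/(k\cdot Ak)$ for $k\in2\pi\mathbb Z^2\setminus\{0\}$. Thus
$$\|\Phi_A\|_2\le C,\qquad \|\nabla\Phi_A\|_2^2\le C\log m,\qquad \|\nabla\Phi_A\|_\infty+\|D^2\Phi_A\|_2\le Cm .$$
The variables $\langle\zeta,v_l\rangle$ have covariances $\int v_1v_2$ and fourth cumulants $(E\psi_1^4/\sigma^4)N^{-1}\int v_1v_2v_3v_4$. For fixed $A$, this bounds the first three terms. Along a vertical side,
$$E|I_A(s)|^2\le C\sum_k|k|^{-2}(1+|k_2|)^{-2}\le C,$$
and horizontal sides are similar. The integral over $S$ has mean
$$|S|\sum_k\frac{\hat\vartheta(k/m)^2}{k\cdot Ak}=\frac{|S|\log m}{2\pi\sqrt{\det A}}+O(1),$$
and variance at most $C\sum_k|k|^{-4}+CN^{-1}\log^2m\le C$. The derivatives of $\Phi_A$ with respect to $A$ obey the same bounds as $\Phi_A$. Sobolev embedding in the three entries of $A$, applied to the fields and to the centered integral, brings the suprema inside the expectations. This proves (A.1).

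*Step 2: The upper bound.* Fix $\delta>0$. The function $\tilde w(p)=(1+\delta)w(p/(1+\delta))$ solves the same equation as $w$, and is smooth and uniformly concave on $B$. Define
$$S_N=\sup_{u\in\mathrm{Lip}(Q_0)}\Big[\Big\langle\zeta,u-\int u\Big\rangle-\sqrt\tau\,\tilde w\Big(\int\nabla u\Big)\Big].$$
For large $N$ take $m=\lfloor\exp(\tau^{2/3})\rfloor$. Let $u$ have mean zero, and put $p=\int\nabla u$, $A=-D^2\tilde w(p)$, and $J=A\nabla\phi_A$. A bar denotes averaging over each of the $m^2$ subsquares of side $1/m$. In this step, $O(1)$ denotes a term dominated, uniformly in $u$, by a random variable with bounded mean.

Scaling in each subsquare gives
$$\langle\zeta,u-\bar u\rangle\le\sqrt{\tau'}\int\tilde w(\overline{\nabla u})+S',$$
where $S'$ is an average of copies of $S_{N'}$. Next,
$$\langle\zeta,\bar u\rangle=\int(\zeta*\vartheta_m)u+O(1)=\int J\cdot\nabla u+O(1)=\int J\cdot(\overline{\nabla u}-p)+O(1).$$
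We justify the three equalities in turn.

- For a subsquare $Q$, the function $m^2\zeta(Q)1_Q-(1_Q\zeta)*\vartheta_m$ has integral zero and expected $L_1$ norm at most $C/m$. The oscillation of $u$ on its support is at most $C/m$, except for at most $Cm$ squares near the boundary, where it is at most 1. Summing over $Q$ gives the first equality.
- The second is integration by parts. A further integration by parts along each side bounds the boundary terms by $C(|I_A(1)|+\|I_A\|_2)$.
- The third follows from $\int J=0$ and $\|J-\bar J\|_2\le C\|D^2\phi_A\|_2/m$.

For $p+e\in B$ and any $z\in\mathbb R^2$,
$$\tilde w(p+e)-\tilde w(p)-\nabla\tilde w(p)\cdot e+z\cdot e\le\tfrac12z\cdot A^{-1}z+C|z|^3 .$$
Indeed, the left side is negative unless $|e|\le C|z|$, and in that case Taylor's formula applies. Integrate this with $e=\overline{\nabla u}-p$, which has mean zero, and $z=J/\sqrt{\tau'}$. By (A.1) and the equation for $\tilde w$, we have $\int J\cdot A^{-1}J=2\tilde w(p)\log m+O(1)$ and $\int|J|^3/\tau'=O(1)$. Therefore
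$$\langle\zeta,u\rangle\le\Big(\sqrt{\tau'}+\frac{\log m}{\sqrt{\tau'}}\Big)\tilde w(p)+S'+O(1)=\sqrt\tau\,\tilde w(p)+S'+O(1).$$
Thus $ES_N\le ES_{N'}+C$. After at most $C\tau^{1/3}$ iterations the intensity is bounded, so $ES_N\le C\tau^{1/3}$. Taking $u=p\cdot y+v$ gives $EZ(Q_0,p)\le\sqrt\tau\,\tilde w(p)+C\tau^{1/3}$. Let $N\to\infty$ and then $\delta\to0$.

*Step 3: The lower bound.* Let $T$ be one of the two triangles into which a diagonal cuts $Q_0$. Fix a small $\delta>0$ and define
$$H_N=\sup_{p\in B}\big[\sqrt\tau\,(w(p)-\delta)-Z(T,p)/|T|\big]_+ .$$
Only $p$ in the compact set $\{w\ge\delta\}$ matter. For these put $A=-D^2w(p)$. Now keep $m$ fixed, assume $N\ge m^4$, and divide $T$ into $m^2$ translates $T'$ of $\pm T/m$.

Choose a smooth cutoff $0\le\chi\le1$, supported in the interior of $T$ and equal to 1 on all of $T$ except a set of area at most $\theta^2$. Let $\tilde\phi_A$ be the piecewise affine interpolant of $\chi\phi_A$. The gradient of the interpolation error has $L_2$ norm at most $C\|D^2(\chi\phi_A)\|_2/m$. Hence (A.1) gives
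$$E\sup_A\int_T|\nabla(\tilde\phi_A-\phi_A)|^2\le C\theta\log m+C_\theta .$$

Consider the space of piecewise affine $v$ vanishing on $\partial T$, extended by zero and normed by $\|\nabla v\|_2$. On this space,
$$\langle\zeta,v\rangle-\int\nabla v\cdot A\nabla\phi_A=\langle\zeta,v-v*\vartheta_m\rangle+\zeta(Q_0)\int v .$$
This functional has bounded expected squared norm. For its first term, sum over an orthonormal basis, which has at most $m^2$ elements, using $\|v-v*\vartheta_m\|_2\le C\|\nabla v\|_2/m$. For the second, use the Poincaré inequality. Completing the square and using (A.1), we obtain
$$\langle\zeta,\tilde\phi_A\rangle-\tfrac12\int_T\nabla\tilde\phi_A\cdot A\nabla\tilde\phi_A\ge|T|\,(w(p)\log m-\Xi),\tag{A.2}$$
where $\Xi\ge0$ does not depend on $p$ and $E\Xi\le C\theta\log m+C_\theta$.

Let $\Gamma=\sup_A\|\nabla\tilde\phi_A\|_\infty\le Cm\sup_A\|\nabla\phi_A\|_4$, so that $E\Gamma^3\le C_m$. If $\Gamma\le c\sqrt{\tau'}$, then $v=\tilde\phi_A/\sqrt{\tau'}$ has $p+\nabla v\in\{w\ge\delta/2\}$. Adding an optimal function in each small triangle gives
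$$Z(T,p)\ge\langle\zeta,v\rangle+\sum_{T'}Z(T',p+\nabla v|_{T'})\ge\langle\zeta,v\rangle+\sqrt{\tau'}\int_T(w(p+\nabla v)-\delta)-|T|H'.$$
By scaling and the evenness of $w$, $H'$ is an average of copies of $H_{N'}$. Now use Taylor's formula, $\int_T\nabla v=0$, (A.2), and $\sqrt\tau\le\sqrt{\tau'}+\log m/\sqrt{\tau'}$. They yield
$$H_N\le H'+\Xi/\sqrt{\tau'}+C\Gamma^3/\tau'.$$
This also holds when $\Gamma>c\sqrt{\tau'}$, since $H_N\le C\sqrt\tau$ and $\tau\le2\tau'$.

Take expectations and iterate. Each step lowers $\tau$ by $2\log m$, so
$$\limsup_NEH_N/\sqrt\tau\le C\theta+C_\theta/\log m .$$
Letting $m\to\infty$ and then $\theta\to0$ shows that this upper limit is zero. Add the contributions of the two triangles of $Q_0$ and let $\delta\to0$. □

**Proof of Proposition 3:** We return to general $d$ and $N=nr^d$. The points in $D$ can be coupled with a Poisson process of intensity $N$ so that the expected number of unmatched points is $O(\sqrt N)$. This changes $EM_n$ by $O(\theta/\sqrt{Nr^2})=o(1)$. We may therefore assume that the points are Poisson.

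*Step 1: A crude bound.* Let $Q$ be a cube of side $\ell$ with lower corner $y_Q$. Let $v$ range over a uniformly bounded class of 2-Lipschitz functions on $Q$. The constant $v(y_Q)$ contributes $o(1)$, since $E|\nu_n(Q)|\to0$. Apply Lemma 1 to $G(z)=(v(y_Q+\ell z)-v(y_Q))/\ell$, with $\rho=1$ and $\eta=\alpha r/\ell$. Recall that $Nr^2\sim\log n$ for $d\le2$, and $Nr^d\to1$ for $d\ge3$. For every $\alpha>0$ we get
$$\limsup_nE\sup_v\int_Qv\,d\nu_n\le C|Q|\left(\alpha+a\,\alpha^{1-d/2}\,1_{\{d\ge2\}}\right),\tag{A.3}$$
where $a\le C$ is as in Lemma 1. The left side is thus at most $C|Q|$, and is zero for $d=1$.

*Step 2: Affine functions.* For $p\in\operatorname{int}B$, call $v$ *admissible* if $v=0$ on $\partial Q$ and $p\cdot y+v\in\mathrm{Lip}(Q)$. We claim that
$$E\sup_{v\text{ admissible}}\int_Qv\,d\nu_n\to|Q|\,\Psi(p).\tag{A.4}$$
For $d=1$ this follows from Step 1. For $d=2$, Lemma 2 and scaling show that the left side is asymptotic to $\sigma\ell^2w(p)\sqrt{\log(N\ell^2)/(Nr^2)}$. This tends to $\ell^2\Psi(p)$, because $\log N\sim\frac12\log n$.

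For $d\ge3$, let $e(\ell)$ be the expectation in Definition 1. It is nondecreasing in $\ell$ and concave in $p$. Gluing admissible functions gives $e(k\ell)\ge k^de(\ell)$ for integers $k$. Thus $\ell^{-d}e(\ell)$ converges to its supremum $\Psi(p)$. Rescaling space by $N^{1/d}\sim1/r$ gives (A.4), and (A.3) shows that $\Psi$ is finite.

The last assertion of the proposition is immediate for $d=2$. For $d\ge3$, taking $p=0$ gives $\Psi(0)\ge e(1)>0$. If $v$ is admissible at $\kappa e_1$, then $\partial_1v+\sum_{l>1}|\partial_lv|\le1-\kappa$ and $\int\partial_1v=0$. These imply $\int\sum_l|\partial_lv|\le3(1-\kappa)|Q|$. By the Poincaré inequality, (A.3) applies with $a^2=C(1-\kappa)$. Letting $\kappa\uparrow1$ and then $\alpha\to0$ gives $\Psi(\kappa e_1)\to0$.

*Step 3: The lower bound for general $V$.* Fix $\theta,\delta>0$. Multiply $V$ by a constant slightly below 1, mollify, and interpolate. This gives a piecewise affine $V_1$ within $\theta/2$ of $V$, with gradients in $\operatorname{int}B$ and $\int_D\Psi(\nabla V_1)\ge\int_D\Psi(\nabla V)-\delta$.

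Cover all but volume $\delta$ of $D$ by finitely many disjoint cubes of side at most $\theta/2$ on which $V_1$ is affine. Add to $V_1$ an optimal admissible function in each cube. The result lies in $\mathrm{Lip}(D)$ and is within $\theta$ of $V$. By (A.4),
$$\liminf_nEM_n(D,V,\theta)\ge\int_D\Psi(\nabla V)-C\delta .$$

*Step 4: The upper bound for general $V$.* Fix $\delta\le1/2$ with $1/\delta$ an integer. Divide $D$ into cubes $Q$ of side $\ell$. Let $p_Q$ be the mean of $\nabla V$ on $Q$, and put $A_Q(y)=V(y_Q)+p_Q\cdot(y-y_Q)$. By Rademacher's theorem, for small $\ell$,
$$\sum_Q|Q|\,\Psi((1-\delta)p_Q)\le\int_D\Psi((1-\delta)\nabla V)+\delta ,$$
and $|V-A_Q|\le\delta^2\ell/2$ on $Q$ except for cubes of total volume at most $\delta$. By (A.3), the exceptional cubes contribute at most $C\delta$ in the limit.

Let $\theta\le\delta^2\ell/2$, and let $V'\in\mathrm{Lip}(D)$ be within $\theta$ of $V$. On any other cube put $v_0=(1-\delta)(V'-A_Q)$, and let $v$ be $v_0$ truncated at $\pm\delta\operatorname{dist}(\cdot,\partial Q)$. Then $(1-\delta)A_Q+v$ is the median of three 1-Lipschitz functions, so $v$ is admissible at $(1-\delta)p_Q$.

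The difference $v_0-v$ is bounded and 2-Lipschitz, and vanishes farther than $\delta\ell$ from $\partial Q$. Applying (A.3) to the cubes of side $\delta\ell$ in that layer bounds its contribution by $C\delta|Q|$. The fixed functions $A_Q-V$ contribute zero in expectation. By (A.4),
$$\limsup_nEM_n(D,V,\theta)\le\frac1{1-\delta}\int_D\Psi((1-\delta)\nabla V)+C\delta .$$
Let $\theta\to0$ and then $\delta\to0$, using bounded convergence. □
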